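\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,xspace,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\MinCost}{\textsc{Min-Cost}\xspace}
\newcommand{\INC}{\texttt{INC}\xspace}
\newcommand{\DEC}{\texttt{DEC}\xspace}

\title{Tight Regret Gaps for Robust Scheduling with Multi-Class Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the min-max regret of non-clairvoyant single-machine scheduling when jobs are labelled by a classifier whose confusion matrix is known. Dugois, Fagnon and Lucarelli introduced this model together with the algorithm \MinCost, which executes the predicted classes by increasing average processing time. They proved that it has optimal regret among deterministic algorithms for two classes, and conjectured the same for any number of classes. We show that the conjecture fails, and we determine by how much. With $K$ classes and $n$ jobs, the largest factor by which a non-adaptive algorithm can reduce the regret of \MinCost is $(1+o(1))\min\{K,\ln n/\ln\ln n\}$. This factor is reached by a fixed sequence, with a classifier that errs on a single job. The matching lower bound on the regret holds for every confusion matrix, even against randomized algorithms. For adaptive algorithms, deterministic or randomized, the factor becomes $\Theta(\min\{K,\log n\})$, up to an additive term of order $K$ times the total processing time.

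\bigskip\noindent\textbf{Keywords:} Scheduling, Min-Max Regret, Lower Bounds, Adaptivity, Confusion Matrix
\end{abstract}

\section{Introduction}

A scheduler rarely knows how long a job will take, but it can often obtain a label such as ``short'' or ``long'' from a classifier. The errors of the classifier are recorded in its \emph{confusion matrix}, which counts the jobs of each true class that receive each label. Dugois, Fagnon and Lucarelli~\cite{DFL} recently built a model of robust scheduling on this information. The jobs sharing a label form a queue. The scheduler knows the composition of each queue but not its order, and wants to minimize the sum of completion times. Its \emph{regret} is the extra cost it pays compared with a scheduler that knows the orders.

The natural algorithm, called \MinCost, empties the queues one after the other, by increasing average processing time. It minimizes the worst-case cost, and it minimizes the expected cost among non-adaptive algorithms~\cite{DFL}. For two classes, it also minimizes the maximum regret among deterministic algorithms. This last property is conjectured in~\cite[Section~4.3]{DFL} for any number of classes.

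\begin{figure}[htbp]
\[
\begin{bmatrix}15&0&0&1\\0&1&0&0\\0&0&1&0\\0&0&0&0\end{bmatrix}
\qquad (\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(0,1,4,16)
\]
\caption{A classifier with four classes and one error. Rows are predicted classes and columns are true classes. The job of length 16 is hidden among 15 jobs of length 0.}
\label{fig.example}
\end{figure}

Consider, however, the instance of Fig.~\ref{fig.example}. If the long job is last in the first queue, \MinCost executes it just before the jobs of lengths 1 and 4, and its regret is $15+12=27$. Suppose instead that we execute the job of length~1 when four jobs remain in the first queue, and the job of length~4 when one remains. Each of these decisions can be a bad one, but they are at their worst for different positions of the long job. The maximum regret drops to~19.

The adversary must thus hurt many pairs of queues with a single scenario, a difficulty that does not arise with two classes. This paper determines how much an algorithm can gain from it.

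\section{Model Definition and Contributions}

We use the model of~\cite{DFL}. There are $n$ jobs to execute non-preemptively on one machine, and the cost is the sum of their completion times. Each job belongs to one of $K$ classes, with processing times $0\le\lambda_1<\dots<\lambda_K$. We write $p_a$ for the processing time of job $a$, and we set $P=\sum_a p_a$ and $x^+=\max\{x,0\}$.

\medskip\noindent\textbf{Knowledge model.} The jobs with the same predicted class form a queue $\R_i$. The confusion matrix gives the number of jobs of each true class in each queue. The processing time of a particular job is learned only by executing it. We ignore empty queues, and write $n_i$ for the size of $\R_i$ and $\bar p_i$ for its average processing time. Queues are numbered by non-decreasing $\bar p_i$, so \MinCost empties them in the order of their indices.

\medskip\noindent\textbf{Uncertainty model.} A \textbf{scenario} $\sigma$ arranges each queue $\R_i$ as a chain $\sigma_i[1],\dots,\sigma_i[n_i]$. In scenario \INC (resp.\ \DEC), all chains are sorted by non-decreasing (resp.\ non-increasing) processing time. A \textbf{sequence} $r$ specifies, at each step, the queue whose front job is executed. Its cost is $\tilde C^r_\sigma$, and $\tilde C^*_\sigma=\min_r\tilde C^r_\sigma$.

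\medskip\noindent\textbf{Robustness criterion.} A \textbf{non-adaptive} algorithm fixes its sequence in advance. An \textbf{adaptive} algorithm may use the processing times of the jobs it has completed. Both may be \textbf{randomized}, in which case the scenario does not depend on the random choices. The maximum regret of an algorithm $\A$ is
\[
\Reg(\A)=\max_\sigma\left\{\E\big[\tilde C^{\A}_\sigma\big]-\tilde C^*_\sigma\right\}.
\]
We denote the maximum regret of \MinCost by $M$. As shown in the proof of~\cite[Theorem~3]{DFL},
\begin{equation}\label{eq.M}
M=\sum_{i<j}M_{ij},\qquad\text{where } M_{ij}=\sum_{a\in\R_i}\sum_{b\in\R_j}(p_a-p_b)^+ .
\end{equation}

\medskip\noindent\textbf{Contributions and organization.} Section~\ref{sec.related} reviews earlier work. Section~\ref{sec.na} treats non-adaptive algorithms. We construct instances on which a fixed sequence beats \MinCost by an arbitrarily large factor (Theorem~\ref{th.na-example}). We then prove that gaining a factor $\gamma$ requires at least $\gamma-7\sqrt\gamma$ classes and $(\gamma/e^8)^\gamma$ jobs, even with randomization (Theorem~\ref{th.na-lb}). Hence the largest possible factor is $(1+o(1))\min\{K,\ln n/\ln\ln n\}$ (Corollary~\ref{cor.na}). Section~\ref{sec.ad} treats adaptive algorithms. We prove that
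\[
M\le O(\min\{K,\log n\})\cdot\Reg(\A)+O(KP)
\]
for every instance and every algorithm (Theorem~\ref{th.ad-lb}), and that a deterministic algorithm attains this factor on some instances (Theorem~\ref{th.ad-example}).

\section{Related Work}
\label{sec.related}

The closest work is~\cite{DFL}. Besides~\eqref{eq.M}, it proves that every deterministic algorithm has maximum regret at least $M$ when $K=2$, and it gives a randomized algorithm that does better on some $2\times2$ matrices. It contains no regret lower bound for $K\ge3$ or for randomized algorithms, and we know of no such bound in the literature.

In classical min-max regret optimization, a standard heuristic is to optimize for a central scenario. With interval data, the midpoint scenario gives a 2-approximation, as Kasperski and Zieli\'nski showed for linear combinatorial problems~\cite{KZ06} and for total flow time~\cite{KZ08}. With an explicit list of $k$ scenarios, the mean scenario gives a $k$-approximation (see~\cite{ABV}), and Mastin, Jaillet and Chin~\cite{MJC} extended this guarantee to the comparison with randomized solutions. \MinCost is the mean-scenario solution of the present model. The number of scenarios is exponential here, so the general guarantee is weak. Corollary~\ref{cor.na} gives the true ratio, which is not constant as it is for intervals.

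Non-clairvoyant scheduling has also been studied with predicted processing times~\cite{PSK} and predicted orders~\cite{LM}, under preemption and competitive analysis. Marb\'an, Rutten and Vredeveld~\cite{MRV} and Merlis et al.~\cite{Merlis} consider job classes whose distributions are learned during the execution. In the present model the distributions are known, and the order is adversarial.

We use three classical ideas. The first is the decomposition of chains into blocks~\cite{CMM,Sidney}. The second is to bound randomized algorithms by averaging over scenarios~\cite{Yao}. The third is the break-even rule of ski rental~\cite{KMRS}, on which our adaptive policy is modelled.

\section{Tight Bounds for Non-Adaptive Algorithms}
\label{sec.na}

The two results of this section are an example and a matching lower bound.

\begin{theorem}\label{th.na-example}
For all integers $m\ge1$ and $B\ge2$, there is an instance with $m+2$ classes, $B^m+m$ jobs and one misclassified job, for which $M\ge m(1-1/B)$ while some fixed sequence has maximum regret at most $1+m/B$.
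\end{theorem}

\begin{theorem}\label{th.na-lb}
Consider any instance with $M>0$, and let $\gamma\ge1$. If a randomized non-adaptive algorithm $\A$ satisfies $\Reg(\A)\le M/\gamma$, then
\[
K\ge\gamma-7\sqrt\gamma\qquad\text{and}\qquad \ln n\ge\gamma(\ln\gamma-8).
\]
\end{theorem}

\begin{corollary}\label{cor.na}
Let $\Gamma(K,n)$ be the supremum of $M/\Reg(\A)$ over non-adaptive algorithms $\A$ and instances with $M>0$, at most $K$ classes and at most $n$ jobs. Whether or not randomization is allowed,
\[
\Gamma(K,n)=(1+o(1))\min\left\{K,\frac{\ln n}{\ln\ln n}\right\}\qquad\text{as }\min\{K,n\}\to\infty.
\]
Moreover, $K-2\le\sup_n\Gamma(K,n)\le K+O(\sqrt K)$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{th.na-lb}. For the first lower bound, apply Theorem~\ref{th.na-example} with $B=\lceil\ln n\rceil$ and $m=\min\{K-2,\lfloor\ln(n/2)/\ln B\rfloor\}$. Then $B^m+m\le n$ and $m/B\to0$, so the ratio is at least $(1-o(1))m$. For the second, take $m=K-2$ and let $B\to\infty$.
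\end{proof}

\subsection{Pairwise decomposition of the regret}

A \emph{block partition} of a chain divides it into consecutive blocks with two properties: the block averages are non-decreasing along the chain, and every prefix of a block has average at least that of the block. One is obtained by repeatedly cutting off a prefix of minimum average. Given such partitions, $q_a$ denotes the average of the block containing job $a$. For a non-decreasing chain we use singletons, so that $q_a=p_a$. For a non-increasing chain $\sigma_i$ we use a single block, so that $q_a=\bar p_i$.

For two queues $\R_i$ and $\R_j$, let $X_{ij}(r,\sigma)$ be the sum, over $(a,b)\in\R_i\times\R_j$, of the processing time of whichever of $a,b$ is executed first. The \emph{regret of the pair} is
\[
\rho_{ij}(r,\sigma)=X_{ij}(r,\sigma)-\min_{r'}X_{ij}(r',\sigma)\ \ge0 .
\]
For $i<j$, let $Y_{ij}$ be the set of pairs $(a,b)\in\R_i\times\R_j$ in which $b$ is executed first, and let $w_{ij}=\sum_{(a,b)\in Y_{ij}}(p_a-p_b)$. This is what $r$ gains over \MinCost on these two queues. The next two lemmas are proved in Appendix~\ref{app.chains}.

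\begin{lemma}\label{lem.pairs}
We have $\tilde C^r_\sigma-\tilde C^*_\sigma=\sum_{i<j}\rho_{ij}(r,\sigma)$. Moreover, for any block partitions and $i<j$,
\[
\rho_{ij}(r,\sigma)=\sum_{a\in\R_i}\sum_{b\in\R_j}(q_a-q_b)^+-w_{ij}
\qquad\text{and}\qquad
w_{ij}\le\sum_{(a,b)\in Y_{ij}}(q_a-q_b).
\]
\end{lemma}

The second lemma views the insertion of a job into a chain as a stopping problem. For a chain $\sigma_i$, a real \emph{threshold} $x$ and $0\le t\le n_i$, define
\[
S_x(t)=\sum_{s=1}^t\big(p_{\sigma_i[s]}-x\big),\qquad \ell_x(t)=S_x(t)-\min_{0\le s\le n_i}S_x(s).
\]
We call $\ell_x(t)$ the \emph{loss} at position $t$.

\begin{lemma}\label{lem.stop}
Let $j\ne i$, and for $b\in\R_j$ let $\tau_b$ be the number of jobs of $\R_i$ executed before $b$. Then $\rho_{ij}(r,\sigma)\ge\sum_{b\in\R_j}\ell_{q_b}(\tau_b)$. Equality holds if all jobs of $\R_j$ have the same processing time.
\end{lemma}

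\subsection{Improving on \MinCost}

We generalize Fig.~\ref{fig.example} so that each decision is vulnerable to its own range of positions of the long job.

\begin{proof}[Proof of Theorem~\ref{th.na-example}]
The processing times are $0$, $1$, and $x_k=B^{k-m-1}$ for $1\le k\le m$. Queue $\R_0$ contains $B^m-1$ jobs of length 0 and one job of length 1. For $1\le k\le m$, queue $\R_k$ contains one job of length $x_k$. Since $\bar p_0=x_1$, Equation~\eqref{eq.M} gives $M=\sum_k(1-x_k)\ge m(1-1/B)$.

Our sequence executes the job of $\R_k$ when exactly $t_k=B^{m-k}$ jobs remain in $\R_0$. The queues $\R_1,\dots,\R_m$ are then executed in this order, so the pairs among them have no regret. Suppose that the long job is the $u$-th from the end of $\R_0$. Then
\[
S_x(n_0-t)=S_x(n_0)+xt-\mathbf 1[u\le t],
\]
and for $x>0$ the minimum of $S_x$ is $S_x(n_0)-(1-xu)^+$. As $x_kt_k=1/B$, Lemma~\ref{lem.stop} gives
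\[
\rho_{0k}=\frac1B-\mathbf 1[u\le t_k]+(1-x_ku)^+ .
\]
This is at most $1/B$ unless $t_k<u<Bt_k$, and it never exceeds $1+1/B$. The intervals $(t_k,Bt_k)$ are disjoint, so the regret is at most $1+m/B$.
\end{proof}

\begin{remark}
Jobs of length 0 are only a convenience. Adding a constant to all processing times leaves every regret unchanged.
\end{remark}

\subsection{A lower bound for every confusion matrix}

We prove Theorem~\ref{th.na-lb} with a perturbation of \INC. It barely affects the optimal solution, but a sequence can profit from it only by paying in scenario \DEC.

\begin{definition}[Folded order]
For $0<\xi\le1/2$, the $\xi$-folded order of $\R_k$ is obtained from its non-decreasing order by reversing the first $\lfloor\xi n_k\rfloor$ jobs and reversing the last $\lfloor\xi n_k\rfloor$ jobs.
\end{definition}

The two reversed segments, with singletons in between, form a block partition. The right value of $\xi$ depends on the pair of queues. For $i<j$ with $M_{ij}>0$, let
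\begin{equation}\label{eq.W}
W_{ij}=\sum_{a\in\R_i}\sum_{b\in\R_j}|p_a-p_b|=2M_{ij}+n_in_j(\bar p_j-\bar p_i),
\end{equation}
and call $\theta_{ij}=M_{ij}/W_{ij}\in(0,1/2]$ the \emph{scale} of the pair.

\begin{lemma}\label{lem.fold}
Let $i<j$ with $M_{ij}>0$, and let $0<\varepsilon\le1$. If $\R_i$ and $\R_j$ are both $\varepsilon\theta_{ij}$-folded in $\sigma$, then every sequence $r$ satisfies
\[
\rho_{ij}(r,\sigma)+\frac5\varepsilon\,\rho_{ij}(r,\DEC)\ \ge\ (1-2\varepsilon)M_{ij}.
\]
\end{lemma}
\begin{proof}
Write $\xi=\varepsilon\theta_{ij}$, $\Delta=\bar p_j-\bar p_i\ge0$ and $d=\rho_{ij}(r,\DEC)$. The values $q$ and $w_{ij}$ refer to $\sigma$. By Lemma~\ref{lem.pairs}, it is enough to prove that $\sum_{a,b}(q_a-q_b)^+\ge(1-2\varepsilon)M_{ij}$ and that $w_{ij}\le5d/\varepsilon$.

\medskip\noindent\textbf{Step 1: The gain of the optimal solution.} Fix a real $y$ and a folded queue $\R_k$. Replacing $p$ by $q$ on a block $\mathcal B$ decreases each of $\sum_a(p_a-y)^+$ and $\sum_a(y-p_a)^+$ by exactly
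\[
\min\Big\{\sum_{a\in\mathcal B}(p_a-y)^+,\ \sum_{a\in\mathcal B}(y-p_a)^+\Big\}.
\]
This is zero for a singleton. The first reversed segment consists of the $\lfloor\xi n_k\rfloor$ shortest jobs, so its first sum is at most $\xi\sum_{a\in\R_k}(p_a-y)^+$. The last one consists of the longest jobs, so its second sum is at most $\xi\sum_{a\in\R_k}(y-p_a)^+$. The total decrease is therefore at most $\xi\sum_{a\in\R_k}|p_a-y|$.

Apply this to $\R_i$ with each $y=p_b$, and then to $\R_j$ with each $y=q_a$. By convexity, $\sum_{a,b}|q_a-p_b|\le W_{ij}$. Hence
\[
\sum_{a,b}(q_a-q_b)^+\ge M_{ij}-2\xi W_{ij}=(1-2\varepsilon)M_{ij}.
\]

\medskip\noindent\textbf{Step 2: The regret in \DEC.} Identify jobs with their positions in the chains. Since $r$ is fixed, $Y=Y_{ij}$ is the same set of pairs of positions in every scenario. For a position $c$ of either chain, let $t_c$ be the number of positions of the other chain executed after it.

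Let $v$ assign values to positions, with averages $\bar p_i$ and $\bar p_j$ on the two chains. Let $T^v_k(t)$ be the sum of $v_c-\bar p_k$ over the last $t$ positions of chain $k$. Writing $v_a-v_b=(v_a-\bar p_i)+(\bar p_j-v_b)-\Delta$ gives
\begin{equation}\label{eq.linear}
\sum_{(a,b)\in Y}(v_a-v_b)=\sum_{b\in\R_j}T^v_i(t_b)+\sum_{a\in\R_i}T^v_j(t_a)-\Delta|Y| .
\end{equation}
Let $T_k(t)$ be the sum of $p_a-\bar p_k$ over the $t$ longest jobs of $\R_k$. This function is concave and vanishes at $0$ and $n_k$, so it is non-negative. When $v$ lists the processing times in \DEC, we have $T^v_k(t)=-T_k(n_k-t)$. The double sum of Lemma~\ref{lem.pairs} is zero in \DEC, so
\begin{equation}\label{eq.d}
d=Z+\Delta|Y|,\qquad\text{where } Z=\sum_{b\in\R_j}T_i(n_i-t_b)+\sum_{a\in\R_i}T_j(n_j-t_a)\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 3: The gain of $r$.} We bound $w_{ij}$ in two ways. For $k\in\{i,j\}$, the first and last blocks of $\sigma_k$ have size $u_k=\max\{1,\lfloor\xi n_k\rfloor\}\ge\xi n_k/2$. Their averages are $\bar p_k-T_k(n_k-u_k)/u_k$ and $\bar p_k+T_k(u_k)/u_k$. With $T_k^*=\max_tT_k(t)$, all values of $q$ on the chain thus lie within $T_k^*/u_k$ of $\bar p_k$. These deviations sum to zero, so
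\[
T^q_k(t)\le\min\{t,n_k-t\}\frac{T^*_k}{u_k}\le\frac{n_k}{u_k}\,T_k(n_k-t)\le\frac2\xi\,T_k(n_k-t).
\]
The middle inequality holds because concavity gives $T_k(s)\ge T_k^*\min\{s,n_k-s\}/n_k$. By Lemma~\ref{lem.pairs} and~\eqref{eq.linear} with $v=q$,
\begin{equation}\label{eq.w1}
w_{ij}\le\frac{2Z}{\xi}.
\end{equation}

Next, let $\mathcal B$ be the last block of $\sigma_i$. For every $a\in\R_i$,
\[
u_in_j(q_a-\bar p_j)\le\sum_{a'\in\mathcal B}\sum_{b\in\R_j}(p_{a'}-p_b)\le M_{ij}.
\]
Similarly, the first block of $\sigma_j$ gives $u_jn_i(\bar p_i-q_b)\le M_{ij}$ for every $b\in\R_j$. Since $q_a-q_b=(q_a-\bar p_j)+\Delta+(\bar p_i-q_b)$, Lemma~\ref{lem.pairs} yields
\begin{equation}\label{eq.w2}
w_{ij}\le|Y|\left(\Delta+\frac{4M_{ij}}{\xi n_in_j}\right).
\end{equation}
Multiply~\eqref{eq.w1} by $2M_{ij}$ and~\eqref{eq.w2} by $n_in_j\Delta$, and add them. By~\eqref{eq.W} and~\eqref{eq.d},
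\[
W_{ij}w_{ij}\le\frac{4M_{ij}}\xi\big(Z+\Delta|Y|\big)+n_in_j\Delta\cdot\Delta|Y|\le\left(\frac4\varepsilon+1\right)W_{ij}\,d .
\]
Hence $w_{ij}\le5d/\varepsilon$.
\end{proof}

It remains to handle all pairs together, although their scales differ. Disjoint pairs can be folded independently, which gives the bound in $K$. Alternatively, all queues can be folded with one common parameter, which gives the bound in $n$.

\begin{proof}[Proof of Theorem~\ref{th.na-lb}]
Let $r$ be the random sequence of $\A$, and let $V=M/\gamma$. We only consider pairs with $M_{ij}>0$. In any scenario, their expected regrets are non-negative and sum to at most $V$.

\medskip\noindent\textbf{Number of classes.} Group the pairs $\{i,j\}$ by the value of $i+j$ modulo $K$. The pairs of a group are disjoint. For each group, there is thus one scenario in which all its pairs are folded as Lemma~\ref{lem.fold} requires. Taking expectations in that lemma and summing over all pairs gives
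\[
KV+\frac5\varepsilon V\ge(1-2\varepsilon)\gamma V .
\]
The choice $\varepsilon=\gamma^{-1/2}$ yields $K\ge\gamma-7\sqrt\gamma$.

\medskip\noindent\textbf{Number of jobs.} Let $\sigma^\xi$ be the scenario in which every queue is $\xi$-folded. Note that $n\ge2$, and that $\sigma^\xi=\INC$ for $\xi<1/n$. The substitution $\xi=\varepsilon\theta_{ij}$ gives
\[
\int_{1/\gamma}^1\E\big[\rho_{ij}(r,\sigma^{\varepsilon\theta_{ij}})\big]\frac{d\varepsilon}\varepsilon
\le\int_{1/n}^{1/2}\E\big[\rho_{ij}(r,\sigma^\xi)\big]\frac{d\xi}\xi+\E\big[\rho_{ij}(r,\INC)\big]\ln\gamma .
\]
Summed over the pairs, the right-hand side is at most $V(\ln n+\ln\gamma)$. Now integrate the inequality of Lemma~\ref{lem.fold} against $d\varepsilon/\varepsilon$ on $[1/\gamma,1]$, take expectations and sum over the pairs. We obtain
\[
V(\ln n+\ln\gamma)+5\gamma V\ge(\ln\gamma-2)\gamma V .
\]
Since $\ln\gamma\le\gamma$, it follows that $\ln n\ge\gamma(\ln\gamma-8)$.
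\end{proof}

\section{Tight Bounds for Adaptive Algorithms}
\label{sec.ad}

An adaptive algorithm may tell a folded order from \DEC, so the previous argument does not apply to it. We show that adaptivity removes the factor $\ln\ln n$ from the denominator. Up to constants and an additive term, it achieves no more.

\begin{theorem}\label{th.ad-lb}
For any instance and any randomized adaptive algorithm $\A$,
\[
M\le256\,\Phi\cdot\Reg(\A)+16KP,\qquad\text{where }\Phi=\min\{2K,\,384\log_2n\}.
\]
\end{theorem}

\begin{theorem}\label{th.ad-example}
For every integer $m\ge2$, there are an instance with $K=m+2$ classes and $n=m(2^m+m+1)$ jobs, and a deterministic adaptive algorithm $\A$, such that
\[
M\ge\frac{m-1}7\big(\Reg(\A)+KP\big).
\]
\end{theorem}

Given bounds on $K$ and $n$, we may take $m=\Theta(\min\{K,\log n\})$. The factor in Theorem~\ref{th.ad-lb} is therefore optimal up to a constant.

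\begin{remark}
The additive term is of lower order for large matrices. Multiplying all entries by $N$ multiplies $M$ by $N^2$ and $P$ by $N$. If $M>0$, every algorithm thus keeps a fraction at least $(1-o(1))/(512K)$ of the regret of \MinCost as $N\to\infty$.

Some additive term is nevertheless necessary. Take two queues with processing times $\{1\}$ and $\{0,2\}$, so that $M=1$. Start with the second queue. Switch queues if its first job has length 0, and finish it otherwise. This is optimal in both scenarios.
\end{remark}

\subsection{A lower bound for every confusion matrix}

For a queue $\R_i$ and a threshold $x$, define
\[
U_i(x)=\sum_{a\in\R_i}(p_a-x)^+,\qquad D_i(x)=\sum_{a\in\R_i}(x-p_a)^+,\qquad h_i(x)=\min\{U_i(x),D_i(x)\}.
\]
Since $D_i(x)-U_i(x)=n_i(x-\bar p_i)$, we have $h_i(x)=U_i(x)$ for $x\ge\bar p_i$, and $h_i(x)=D_i(x)$ otherwise. We will write $M$ as a sum of terms $h_i(x)$, and force a loss proportional to each of them.

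\begin{definition}[Fork]
A fork of $\R_i$ consists of an integer $t<n_i$ and two orders of $\R_i$ that agree on their first $t$ positions. It covers a threshold $x$ if $\ell_x(s)\ge h_i(x)/8$ holds for all $s\le t$ in the first order, and for all $s>t$ in the second order.
\end{definition}

For $x\ge\bar p_i$, let $u_i(x)$ be the largest size of a subset of $\R_i$ on which $\sum(p_a-x)\ge0$. For $x<\bar p_i$, define it with the condition $\sum(p_a-x)\le0$ instead. If $h_i(x)>0$, then $1\le u_i(x)\le n$.

\begin{lemma}\label{lem.fork}
Suppose that $h_i(x)>0$ and $h_i(x)\ge8x$, and let $\eta=h_i(x)/(8u_i(x))$. There is a fork that covers all of $[x,x+\eta]$ if $x\ge\bar p_i$, and all of $[x-\eta,x]$ if $x<\bar p_i$.
\end{lemma}
\begin{proof}
Write $h=h_i(x)$. Call a job \emph{short} if $p_a<x$. The deficit $x-p_a$ of a short job is at most $x\le h/8$, and the deficits sum to $D_i(x)\ge h$. We can thus pick a set $Q$ of short jobs with total deficit in $[h/2,5h/8]$. Let $A$ be the set of the other short jobs.

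List the jobs that are not short in any order. Let $G$ be the longest prefix of this list whose total excess $\sum(p_a-x)$ is less than $h/4$. Let $G'$ be the rest of the list, which is non-empty because $U_i(x)\ge h$. The fork consists of $t=|A|+|G|$ and the orders
\[
A,\,G,\,Q,\,G'\qquad\text{and}\qquad A,\,G,\,G',\,Q .
\]
Set $\alpha=|A|$ and $\beta=t+|Q|$. On $\{0,\dots,t\}$, the function $S_x$ is smallest at $\alpha$. In the first order, $S_x(\beta)\le S_x(\alpha)+h/4-h/2$, so
\begin{equation}\label{eq.f1}
S_x(s)-S_x(\beta)\ge h/4\qquad\text{for all }s\le t .
\end{equation}
In the second order, the maximality of $G$ gives
\begin{equation}\label{eq.f2}
S_x(s)-S_x(\alpha)\ge\min\{h/4,\ U_i(x)-5h/8\}=h/4\qquad\text{for all }s>t .
\end{equation}

Now replace $x$ by $x+\delta$. The left-hand side of~\eqref{eq.f1} changes by $\delta(\beta-s)$, and that of~\eqref{eq.f2} by $-\delta(s-\alpha)$.
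\begin{description}
\item[Case 1: $x\ge\bar p_i$ and $0\le\delta\le\eta$.] Only~\eqref{eq.f2} can decrease, by at most $\eta(n_i-\alpha)$. On $G\cup G'\cup Q$ we have $\sum(p_a-x)\ge U_i(x)-5h/8>0$, so $n_i-\alpha\le u_i(x)$.
\item[Case 2: $x<\bar p_i$ and $-\eta\le\delta\le0$.] Only~\eqref{eq.f1} can decrease, by at most $\eta\beta$. On $A\cup G\cup Q$ we have $\sum(p_a-x)<h/4-D_i(x)<0$, so $\beta\le u_i(x)$.
\end{description}
In both cases, the two differences remain at least $h/8$, and $h\ge h_i(x+\delta)$. Each difference is a lower bound on $\ell_{x+\delta}(s)$ in the corresponding order.
\end{proof}

These intervals are long enough for few forks to cover all relevant thresholds. The count is carried out in Appendix~\ref{app.count}.

\begin{lemma}\label{lem.count}
Suppose that $M>0$. Let $\mathcal X$ be a finite set of thresholds, each satisfying $h_i(x)\ge8x$ and $M/(2n^2)\le h_i(x)\le M$. Then $\mathcal X$ can be covered by at most $\min\{|\mathcal X|,384\log_2n\}$ forks of $\R_i$.
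\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th.ad-lb}]
We may assume that $M>0$.

\medskip\noindent\textbf{Step 1: Decomposition of $M$.} We have $D_j(x)=h_j(x)+n_j(x-\bar p_j)^+$ for every $x$. For $i<j$ we also have $U_i(\bar p_j)=h_i(\bar p_j)$, so
\[
M_{ij}=\sum_{a\in\R_i}D_j(p_a)=\sum_{a\in\R_i}h_j(p_a)+n_jh_i(\bar p_j).
\]
A \emph{test} is a pair $(i,b)$, where $b$ is a job of a queue $\R_j$ with $j\ne i$. Its threshold is $x_{ib}=\bar p_j$ if $j>i$, and $x_{ib}=p_b$ if $j<i$. Its \emph{weight} is $h_i(x_{ib})$. By the identity above, the weights sum to $M$.

There are at most $n^2$ tests, and their thresholds sum to at most $KP$. Discard every test whose weight is less than $M/(2n^2)$ or less than $8x_{ib}$. The remaining tests have total weight at least $M/2-8KP$. Thresholds take at most $2K$ distinct values, namely the class lengths and the queue averages. By Lemma~\ref{lem.count}, each queue $\R_i$ has a family of at most $\Phi$ forks covering the thresholds of its remaining tests $(i,b)$. If a family is empty, add an arbitrary fork to it.

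\medskip\noindent\textbf{Step 2: A random scenario.} Each queue independently draws one of three modes. With probability $1/4$ it is ordered as in \INC, and with probability $1/4$ as in \DEC. With probability $1/2$ it is \emph{forked}: it draws a fork uniformly from its family, and then one of the two orders uniformly.

Consider a remaining test $(i,b)$ with $b\in\R_j$. It is \emph{active} if $\R_i$ has drawn a fork covering $x_{ib}$, and $\R_j$ has drawn mode \DEC if $j>i$, or mode \INC if $j<i$. This has probability at least $1/(8\Phi)$, and it implies $q_b=x_{ib}$.

In an active test, the first queue is forked and the second is not. Hence the active tests between two given queues all have the same first coordinate. By Lemmas~\ref{lem.pairs} and~\ref{lem.stop}, the regret is then at least the sum of the losses $\ell_{x_{ib}}(\tau_b)$ of the active tests, each taken in its own chain $\sigma_i$.

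\medskip\noindent\textbf{Step 3: The loss of an active test.} Fix the random choices of $\A$ and all draws, except the choice between the two orders of the fork of $\R_i$. The two possible executions coincide until $\A$ starts the $(t+1)$-th job of $\R_i$. So either $\tau_b\le t$ in both, or $\tau_b>t$ in both. In one of them, the loss is at least $h_i(x_{ib})/8$, and its conditional expectation is therefore at least $h_i(x_{ib})/16$.

The maximum regret is at least the expected regret on our random scenario, so
\[
\Reg(\A)\ge\frac1{8\Phi}\cdot\frac1{16}\left(\frac M2-8KP\right).\qedhere
\]
\end{proof}

\subsection{A matching adaptive algorithm}

The sequence of Theorem~\ref{th.na-example} pays about $1/B$ per queue as a precaution, which forces consecutive processing times to be far apart. An adaptive algorithm can wait until it has seen long jobs. A ratio of 2 between processing times is then enough.

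\begin{definition}[Instances $\mathcal H_m$]
The processing times are $0$, $1$, and $x_k=2^{k-m-1}$ for $1\le k\le m$. Queue $\R_0$ contains $m$ jobs of length 1 and $m2^m$ jobs of length 0. For $1\le k\le m$, queue $\R_k$ contains $m$ jobs of length $x_k$.
\end{definition}

After $t$ jobs of $\R_0$ have been executed, let $y_t$ be the number of jobs of length 1 among them, and let $z_t$ be the number of jobs of length 0 still waiting. Set $c_k=x_k/(1-x_k)$ and $F_k(t)=y_t+c_kz_t$.

\begin{definition}[\textsc{Break-Even} policy]
Execute the jobs of $\R_0$ one by one. Insert the whole queue $\R_k$ at the first position $t=\tau_k$ such that $y_t\ge\min_{s\le t}F_k(s)$. Queues inserted at the same position are executed by increasing $k$.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{th.ad-example}]
In $\mathcal H_m$ we have $\bar p_0<x_1$ and $\sum_kx_k<1$. Thus $M=m^2\sum_k(1-x_k)\ge m^2(m-1)$ and $KP\le2m(m+2)\le4m^2$. It suffices to show that \textsc{Break-Even} has regret at most $3m^2$ in every scenario.

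The position $\tau_k$ exists because $F_k(n_0)=y_{n_0}=m$. As $F_k$ is non-decreasing in $k$, we have $\tau_1\le\dots\le\tau_m$, so the pairs among $\R_1,\dots,\R_m$ have no regret. Let $f_k=\min_tF_k(t)$. Since $S_{x_k}(t)=(1-x_k)F_k(t)-x_kz_0$, Lemma~\ref{lem.stop} gives $\rho_{0k}\le m\,(F_k(\tau_k)-f_k)$.

For $t\ge\tau_k$ we have $F_k(t)\ge y_{\tau_k}\ge\min_{s\le\tau_k}F_k(s)$. Hence $f_k$ is attained at some position $s_k\le\tau_k$. We claim that $y_{\tau_k}\le f_k+1$. This is clear if $\tau_k=s_k$. Otherwise, the condition of the policy failed at $\tau_k-1\ge s_k$, so $y_{\tau_k-1}<f_k$. Since $z_t$ is non-increasing, we get
\[
F_k(\tau_k)-f_k\le y_{\tau_k}-y_{s_k}\le1+c_kz_{s_k}.
\]
Set $c_0=0$, so that $F_0(t)=y_t$ and $f_0=0$. For each $k\ge1$ we have $c_{k-1}\le c_k/2$, and therefore
\[
f_{k-1}\le F_{k-1}(s_k)\le f_k-\tfrac12c_kz_{s_k}.
\]
Consequently $F_k(\tau_k)-f_k\le1+2(f_k-f_{k-1})$. The sum over $k$ telescopes, and the regret is at most $m(m+2f_m)\le3m^2$.
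\end{proof}

\section{Conclusions and Perspectives}

We determined how far the regret of \MinCost can be reduced when there are many classes. The largest factor is $(1+o(1))\min\{K,\ln n/\ln\ln n\}$ without adaptivity. With adaptivity it is $\Theta(\min\{K,\log n\})$, up to an additive term. Deterministic algorithms attain both bounds. Since the lower bounds hold for each instance, formula~\eqref{eq.M} estimates the optimal regret of any confusion matrix within these factors.

Our algorithms are designed for particular matrices. It remains open whether an efficient algorithm comes within a constant factor of the optimal regret on all of them. We also do not know the leading constant in the adaptive case, or whether the additive term $O(KP)$ can be reduced to $O(P)$.

\appendix

\section{Proofs of Lemmas~\ref{lem.pairs} and~\ref{lem.stop}}
\label{app.chains}

In a block partition, the prefix sums of $p_a-q_a$ are non-negative, and they vanish at the end of each block. Summation by parts gives, for any function $c$ that is non-decreasing along the chain,
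\begin{equation}\label{eq.abel}
\sum_ap_a\,c(a)\le\sum_aq_a\,c(a).
\end{equation}
The inequality is reversed if $c$ is non-increasing. It is an equality if $c$ is constant on each block.

\begin{proof}[Proof of Lemma~\ref{lem.pairs}]
The sum of completion times equals $P$ plus, for each pair of jobs, the processing time of the earlier one. Pairs within a queue do not depend on the sequence. So $\tilde C^r_\sigma$ equals $\sum_{i<j}X_{ij}(r,\sigma)$ plus a term independent of $r$. Furthermore, $X_{ij}=n_j\sum_{a\in\R_i}p_a-w_{ij}$.

The number of pairs of $Y_{ij}$ containing a given job is non-decreasing along $\sigma_i$ and non-increasing along $\sigma_j$. By~\eqref{eq.abel},
\[
w_{ij}\le\sum_{(a,b)\in Y_{ij}}(q_a-q_b)\le\sum_{a\in\R_i}\sum_{b\in\R_j}(q_a-q_b)^+ .
\]
Execute all blocks without interruption by non-decreasing average, breaking ties consistently with the chains. This sequence makes both inequalities tight for all pairs at once. It thus minimizes every $X_{ij}$, and all claims follow.
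\end{proof}

This also recovers~\eqref{eq.M}. For \MinCost we have $w_{ij}=0$, and convexity gives $\sum_{a,b}(q_a-q_b)^+\le M_{ij}$, with equality in \INC.

\begin{proof}[Proof of Lemma~\ref{lem.stop}]
The function $n_i-\tau_b$ is non-increasing along $\sigma_j$. By~\eqref{eq.abel},
\[
X_{ij}=\sum_{b\in\R_j}\Big(\sum_{s\le\tau_b}p_{\sigma_i[s]}+p_b(n_i-\tau_b)\Big)\ge\sum_{b\in\R_j}\big(S_{q_b}(\tau_b)+n_iq_b\big).
\]
Equality holds if $\tau_b$ is constant on each block, or if $p_b=q_b$ for all $b$. The first minimizer of $S_x$ is non-decreasing in $x$, because $S_x(s)-S_x(t)$ increases with $x$ when $s<t$. Taking $\tau_b$ to be the first minimizer of $S_{q_b}$ therefore defines a feasible interleaving, in which $\tau_b$ is constant on each block. Hence $\min_{r'}X_{ij}=\sum_b(\min_sS_{q_b}(s)+n_iq_b)$, and subtracting proves the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem.count}}
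\label{app.count}

\begin{proof}
We omit the index $i$, and first treat the thresholds $x\ge\bar p$. Repeatedly take the smallest uncovered threshold and add its fork from Lemma~\ref{lem.fork}. The selected thresholds $x_1<x_2<\cdots$ satisfy
\begin{equation}\label{eq.gap}
x_{k+1}-x_k>\frac{h(x_k)}{8u(x_k)} .
\end{equation}
For $\bar p\le x<x'$, some set of $u(x')$ jobs has $\sum(p_a-x')\ge0$. Summing $p_a-x$ over this set gives
\begin{equation}\label{eq.span}
(x'-x)\,u(x')\le U(x)=h(x).
\end{equation}

Group the selected thresholds by the pair $(\lfloor\log_2h\rfloor,\lfloor\log_2u\rfloor)$. Both $h$ and $u$ are non-increasing on $[\bar p,\infty)$. So each group consists of consecutive thresholds, and the sum of the two coordinates strictly decreases from one group to the next. The first coordinate varies by at most $\log_2(2n^2)+1$, and the second by at most $\log_2n$. As $n\ge2$, there are at most $3\log_2n+3\le6\log_2n$ groups.

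Consider a group $x_a,\dots,x_b$. Within it, $h$ and $u$ vary by a factor less than 2. By~\eqref{eq.gap}, each gap exceeds $h(x_a)/(32u(x_b))$. By~\eqref{eq.span}, the gaps sum to at most $h(x_a)/u(x_b)$. The group thus has at most 32 elements, and at most $192\log_2n$ forks are used.

The thresholds $x<\bar p$ are treated in the same way, in decreasing order. Inequality~\eqref{eq.span} becomes $(x-x')u(x')\le D(x)=h(x)$ for $x'<x<\bar p$. In total we use at most $384\log_2n$ forks, and at most one per element of $\mathcal X$.
\end{proof}

\end{document}
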